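# Warm-Start Actor-Critic with an Unbiased Critic: From the Tail of the Error to the Exact Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Warm-Start Actor-Critic can stall far from the optimal policy, and the usual explanation is bias in its updates. We ask how much is gained when the Critic has no bias at all. We consider a greedy Actor and a Critic with i.i.d. errors, and we determine the worst-case expected sub-optimality gap for every error distribution. Let $H=1/(1-\gamma)$, let $p(x)$ be the probability that the errors reverse two actions whose values differ by $x$, and put
$$\nu=\sup_{x>0}\frac{x\,p(x)}{1-\gamma+\gamma\,p(x)}.$$
With two actions per state, the worst-case error floor is $(1-o(1))\,\nu H^2$ as $\gamma\to1$, uniformly over error distributions. The upper bound does not depend on the number of states, and the lower bound holds even when the warm-start policy is optimal. In particular, uniform noise on $[-\epsilon,\epsilon]$ costs $2\epsilon H^2$, as much as adversarial errors of size $\epsilon$. Gaussian noise costs $2\sigma H^2\sqrt{\log H}$, and the worst noise of variance $\sigma^2$ costs $\frac12\sigma H^{5/2}$. An unbiased Critic can therefore be far worse than any Critic whose errors are bounded by $\sigma$.

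## 1. Introduction

Warm-Start reinforcement learning (RL) takes a policy trained offline and keeps updating it online. Wang, Lin and Zhang (2023) study this procedure for the Actor-Critic (A-C) method, which they view as a perturbed Newton iteration. They split the perturbation into its mean and a martingale noise, and their bounds depend only on the mean. They conclude that bias should be reduced, and illustrate this by adding uniform noise with different means to the Critic.

However, the perturbation of the Newton step is not the error of the Critic. A greedy step and a matrix inversion lie between the two, and an algorithm designer controls only the Critic. This leads to the following question.

> *If the Critic's errors are independent and unbiased, how far can online learning drift from a good warm-start policy, and which feature of the errors decides this?*

The classical theory does not answer it. Errors bounded by $\epsilon$ cost at most $2\epsilon H^2$, but the example attaining this bound needs about $H$ errors in a prescribed order (Bertsekas and Tsitsiklis, 1996, Example 6.4). Independent noise supplies that sequence with exponentially small probability, so one might expect a smaller power of $H$. We answer the question in two steps.

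**(1) We characterize the perturbation caused by one noisy update.** With two actions, its largest possible mean is exactly $\nu H$, for every discount factor. We call $\nu$ the *effective bias*. It is governed by the tail of the error near probability level $1/H$, and does not depend on the mean of the error.

**(2) We determine its impact on the sub-optimality gap.** Starting from an optimal policy, the gap after $t$ updates is at most $(1-\gamma^t)\nu H^2$. For every error distribution we construct a finite MDP that attains this bound at all times, up to $o(\nu H^2)$. Table 1 lists some consequences.

*Table 1. Worst-case error floor with two actions, to leading order as $\gamma\to1$.*

| Critic error $\xi$ | Error floor | Source |
|---|---|---|
| Adversarial, $\lvert\xi\rvert\le\epsilon$ | $2\epsilon H^2$ | classical |
| i.i.d. uniform on $[-\epsilon,\epsilon]$ | $2\epsilon H^2$ | this work |
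| i.i.d. $N(0,\sigma^2)$ | $2\sigma H^2\sqrt{\log H}$ | this work |
| i.i.d., $\mathbf P(\lvert\xi\rvert>x)\sim(c/x)^\alpha$, $\alpha>1$ | $\alpha^{-1}(\alpha-1)^{1-1/\alpha}\,c\,H^{2+1/\alpha}$ | this work |
| i.i.d., worst law of variance $\sigma^2$ | $\frac12\sigma H^{5/2}$ | this work |

**Related Work.** **(Error propagation)** The quadratic bound and its tightness appear in Bertsekas and Tsitsiklis (1996). Lesner and Scherrer (2013) extend tightness to modified policy iteration, and Munos (2003) gives upper bounds in weighted norms. These lower bounds choose the errors adversarially. For unbounded random errors, the max-norm upper bound grows with the number of states. The last stage of our construction adapts the Bertsekas–Tsitsiklis chain. The new part is the mechanism that makes i.i.d. noise drive it.

**(Random errors)** Unbiased noise can be averaged out by decreasing step sizes (Tsitsiklis, 2002; Winnicki and Srikant, 2023) or by regularization (Vieillard et al., 2020). Without averaging, Amortila et al. (2020) show that Monte Carlo policy iteration is a Markov chain on policies that converges to a stationary distribution. We ask how bad such a chain can be.

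The closest lower bound that we know is due to Xi and Xie (2026). They show that sampling noise in one fixed dataset can drive fitted Q-iteration into a costly cycle. There, the same fluctuation is reused at every iteration. Here, the errors are redrawn at every state and iteration, their law is arbitrary, and we obtain the leading constant.

**(Selection effects)** Maximizing unbiased estimates is known to cause overestimation (Thrun and Schwartz, 1993; Smith and Winkler, 2006). Our Critic does not bootstrap, so overestimation is never passed on. Errors accumulate through the policy alone.

## 2. Background

**Markov Decision Processes.** We consider finite MDPs with real rewards and discount factor $\gamma\in(0,1)$. Write $h=1-\gamma$ and $H=1/h$. Policies are stationary and deterministic. A policy $\pi$ has reward vector $r_\pi$, transition matrix $P_\pi$, value $v^\pi=(I-\gamma P_\pi)^{-1}r_\pi$ and action-value function $Q^\pi$.

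**Bellman Operator.** The operator $Tv=\max_\pi(r_\pi+\gamma P_\pi v)$ has the optimal value $v^*$ as its fixed point. Vector inequalities are entrywise.

**Actor-Critic Updates.** Starting from a warm-start policy $\pi_0$, update $t$ is
$$\text{Critic: }\ \widehat Q_t=Q^{\pi_t}+\xi_t,\qquad\quad \text{Actor: }\ \pi_{t+1}(s)\in\arg\max_a\widehat Q_t(s,a).\tag{1}$$
Ties are broken uniformly and independently. This is the greedy A-C scheme with every error source removed except Critic noise. Let $\mathcal F_t$ be the history up to $\pi_t$.

**Assumption 2.1.** The errors $\xi_t(s,a)$ are i.i.d. over $(t,s,a)$ with law $\mu$.

For independent $\xi,\xi'\sim\mu$, let $D=\xi-\xi'$ and define
$$p(x)=\mathbf P(D>x)+\tfrac12\mathbf P(D=x),\qquad \nu=\sup_{x>0}\frac{x\,p(x)}{h+\gamma\,p(x)}.\tag{2}$$
The function $p$ is non-increasing and $p(0)=1/2$. At a state with two actions whose values differ by $x$, the Actor takes the worse one with probability $p(x)$. We assume $0<\nu<\infty$, which holds for every non-degenerate law with finite mean.

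As in Wang et al. (2023), we take the expectation inside the norm:
$$G_t=\big\|\mathbf E[v^*-v^{\pi_t}]\big\|_\infty .$$
Thus $G_t$ is the expected loss at the worst fixed state. It cannot be inflated by taking disjoint copies of an MDP.

### 2.1. The Update as a Perturbed Newton Step

Define the Actor's regret and the resulting perturbation by
$$e_t(s)=\max_aQ^{\pi_t}(s,a)-Q^{\pi_t}(s,\pi_{t+1}(s)),\qquad \mathcal E_t=J_t^{-1}e_t\ge0,$$
where $J_t=I-\gamma P_{\pi_{t+1}}$. Then
$$v^{\pi_{t+1}}=v^{\pi_t}+J_t^{-1}(Tv^{\pi_t}-v^{\pi_t})-\mathcal E_t .$$
Since $Tv^{\pi_t}\ge v^{\pi_t}$ and $J_t^{-1}\ge I$ entrywise,
$$v^{\pi_{t+1}}\ \ge\ Tv^{\pi_t}-\mathcal E_t\ \ge\ v^{\pi_t}-\mathcal E_t.\tag{3}$$

### 2.2. An Illustrative Example

Consider a long path ending in an absorbing state of reward zero. At each state the agent can move forward with reward $0$ or stay with reward $-x$. Start from the optimal policy. After one update, each state stays with probability $p(x)$, and the agent is caught forever at the first such state. As the path grows, the expected loss at its first state tends to
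$$\sum_{i\ge0}\gamma^i(1-p(x))^i\,p(x)\,xH=\frac{x\,p(x)}{h+\gamma\,p(x)}\,H.$$
The mean regret at each state is only $x\,p(x)$. But the trajectory searches about $H$ states for a mistake and then repeats it. This dependence between $J_t^{-1}$ and $e_t$ is why the tail of the error matters.

## 3. Characterization of the Effective Bias

### 3.1. Perturbation in the Actor Update

We first show that no two-action MDP does worse in one update than this example.

**Proposition 3.1 (Mean Perturbation).** *Suppose that, given $\mathcal F_t$, the Actor's choices at different states are independent. Suppose also that a constant $b$ satisfies*
$$\mathbf E[(e_t(s)-b)_+\mid\mathcal F_t]\le h\,\mathbf E[(b-e_t(s))_+\mid\mathcal F_t]\quad\text{for all }s.\tag{4}$$
*Then $\mathbf E[\mathcal E_t(s)\mid\mathcal F_t]\le bH$ for all $s$. Under Assumption 2.1, condition (4) holds with $b=\nu$ for two actions, and with $b=A\nu$ for at most $A$ actions.*

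The smallest $b$ satisfying (4) at a given state is an expectile of the regret (Newey and Powell, 1987). It is also the index of a bandit arm that reveals its constant payoff at the first pull (Gittins, 1979). The proof is in Appendix A.

### 3.2. Common Errors in the Critic Update

**Proposition 3.2 (Values of the Effective Bias).** *In (a)–(c), the law $\mu$ is fixed and $\gamma\to1$.*

*(a) If the support of $\mu$ has diameter $2\epsilon$, then $\nu\to2\epsilon$.*

*(b) If $\mu=N(0,\sigma^2)$, then $\nu\sim2\sigma\sqrt{\log H}$.*

*(c) If $\mathbf P(|\xi|>x)\sim(c/x)^\alpha$ with $\alpha>1$, then $\nu\sim\alpha^{-1}(\alpha-1)^{1-1/\alpha}cH^{1/\alpha}$.*

*(d) For $\gamma\ge4/5$, the maximum of $\nu$ over zero-mean laws of variance at most $\sigma^2$ is $\frac\sigma2\sqrt{H/\gamma}$.*

The proof is in Appendix B.

## 4. The Impact of Unbiased Errors on Warm-Start Actor-Critic

### 4.1. Upper Bound on the Sub-optimality Gap

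**Theorem 4.1.** *Under Assumption 2.1, in every two-action MDP and for every $t\ge0$,*
$$G_t\le\gamma^tG_0+(1-\gamma^t)\,\nu H^2 .$$
*More generally, the bound holds with $b$ in place of $\nu$ whenever the hypotheses of Proposition 3.1 hold at every update.*

The proof is in Appendix A. The number of states does not appear, even for unbounded errors.

### 4.2. Lower Bound on the Sub-optimality Gap

Our main result is that Theorem 4.1 is asymptotically exact for every error law.

**Theorem 4.2.** *For every $\delta>0$ there is $\gamma_0<1$ with the following property. For every $\gamma\in[\gamma_0,1)$ and every law $\mu$ with $0<\nu<\infty$, there is a finite two-action MDP in which, under Assumption 2.1:*

*(i) if $\pi_0$ is optimal, then $G_t\ge(1-\gamma^t-\delta)\,\nu H^2$ for all $t\ge0$;*

*(ii) for every $\pi_0$, $\ \liminf_{t\to\infty}G_t\ge(1-\delta)\,\nu H^2$.*

Let the *error floor* $\Phi(\gamma,\mu)$ be the supremum of $\limsup_tG_t$ over finite two-action MDPs and warm-start policies. The two theorems give the following, and with Proposition 3.2 they give Table 1.

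**Corollary 4.3.** *As $\gamma\to1$, the ratio $\Phi(\gamma,\mu)/(\nu H^2)$ tends to $1$ uniformly in $\mu$.*

**How Independent Errors Accumulate.** The proof, in Appendix C, combines three components.

- A *lure* is a version of the example in Section 2.2 that resets itself. At any time it is, with constant probability, free of costly mistakes. It then looks cheap, but its expected cost rises by almost $\nu H$ at the next update.
- A *relay* offers the Actor many independent lures. When its input becomes expensive, the Actor moves to the lures that look cheap, so its output becomes expensive one update later. A chain of relays turns one random event into a precisely timed sequence.
- A *ladder* uses this sequence to add almost $\nu H$ to the loss at every update. Discounting limits the total to $\nu H^2$.

**Implication for Reducing the Performance Gap.** It can pay to accept bias in exchange for a lighter tail. Suppose each $\widehat Q_t(s,a)$ is computed from $k$ fresh independent samples, each with mean $Q^{\pi_t}(s,a)$ and variance at most $k\sigma^2$.

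**Corollary 4.4.** *Consider two-action MDPs.*

*(a) For the sample mean, there is a law of the sampling noise for which the error floor is at least $(\frac12-o(1))\sigma H^{5/2}$, uniformly in $k$.*

*(b) For the median of the means of $m$ equal blocks, with $m\ge\log(2H)$ odd, $\limsup_tG_t\le4\mathrm e\,\sigma\sqrt m\,H^2$. This holds even if the noise laws, and hence the biases, differ between state-action pairs.*

*Remark.* Wang et al. (2023) call the updates unbiased when the perturbation of the Newton step has mean zero. Our results show that an unbiased Critic does not provide this condition, and they measure by how much it can fail.

*Remark.* The lower bound also applies, up to a constant factor, when i.i.d. noise is added to state values. Insert an intermediate state after each pair $(s,a)$ and use discount factor $\sqrt\gamma$. The greedy step then becomes (1) with errors $\sqrt\gamma\,\xi_t$.

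## 5. Conclusion

We have determined the worst-case error floor of greedy Actor-Critic with an i.i.d. Critic error. It is $(1-o(1))\nu H^2$, and even an optimal warm start postpones it by only $O(H)$ updates. For bounded errors, independence and unbiasedness do not improve even the leading constant. For unbounded errors, the tail adds a further dependence on the horizon.

These are worst-case statements, and the hard MDP is large and depends on $\gamma$ and $\mu$. The constant is sharp for two actions, while for at most $A$ actions our bounds differ by a factor $A$. We have not treated errors that are correlated across states, as they are under function approximation.

# Appendix

## A. Proofs of Proposition 3.1 and Theorem 4.1

**Proof of Proposition 3.1.** Condition on $\mathcal F_t$ and fix a state $s_0$. Let $F(s)$ be the expectation of $\gamma^{T_s}$ over trajectories of $\pi_{t+1}$ from $s_0$, where $T_s$ is the hitting time of $s$. Then
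$$J_t^{-1}(s_0,s)=F(s)\,J_t^{-1}(s,s),\qquad 1\le J_t^{-1}(s,s)\le H.$$
The rows of $J_t^{-1}$ sum to $H$, so
$$\mathcal E_t(s_0)-bH=\sum_sJ_t^{-1}(s_0,s)(e_t(s)-b)\le\sum_sF(s)\big[H(e_t(s)-b)_+-(b-e_t(s))_+\big].$$
The factor $F(s)$ depends only on the choices at states other than $s$. It is therefore independent of the bracket, whose mean is at most $0$ by (4). This proves the first claim.

Definition (2) is equivalent to saying that $\nu$ is the smallest number with
$$(x-\nu)\,p(x)\le h\,\nu\,(1-p(x))\quad\text{for all }x>0.\tag{5}$$
With two actions, $e_t(s)$ equals the action gap $x$ with probability $p(x)$ and is $0$ otherwise. So (5) gives (4) with $b=\nu$.

With $A$ actions, an action of gap $x>0$ is chosen with probability at most $p(x)$. Writing $e=e_t(s)$, inequality (5) gives $\mathbf E(e-\nu)_+\le(A-1)h\nu$. Condition (4) is equivalent to $\mathbf Ee+(H-1)\mathbf E(e-b)_+\le b$. For $b=A\nu$, the left side is at most $\nu+H\,\mathbf E(e-\nu)_+\le A\nu$. ∎

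**Proof of Theorem 4.1.** Let $\pi^*$ be optimal. By (3),
$$0\le v^*-v^{\pi_{t+1}}\le\gamma P_{\pi^*}(v^*-v^{\pi_t})+\mathcal E_t.$$
The matrix $P_{\pi^*}$ is not random, so Proposition 3.1 gives $G_{t+1}\le\gamma G_t+bH$. Iterating proves the claim. ∎

## B. Proofs of Proposition 3.2 and Corollary 4.4

Let $\psi(x)$ be the ratio in (2). Then $\psi(x)\le\min\{x,Hx\,p(x)\}$, and $\psi(x)\sim x$ whenever $Hp(x)\to\infty$.

**Proof of Proposition 3.2.** (a) We have $p(x)>0$ for $x<2\epsilon$ and $p(x)=0$ for $x>2\epsilon$.

(b) Let $x_0=2\sigma\sqrt{\log H}$. For $x\ge x_0$ and large $H$, we have $Hx\,p(x)\le Hx\,\mathrm e^{-x^2/4\sigma^2}\le x_0$. Hence $\nu\le x_0$. Conversely, $Hp(ux_0)\to\infty$ for every fixed $u\in(0,1)$.

(c) Fix a small $\zeta>0$. If $|D|>x$, then one of $|\xi|,|\xi'|$ exceeds $(1-\zeta)x$, or both exceed $\zeta x$. Conversely, $|D|>x$ if one exceeds $(1+\zeta)x$ and the other is at most $\zeta x$. Since $D$ is symmetric, it follows that $p(x)\sim(c/x)^\alpha$.

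Put $x=cH^{1/\alpha}u$. Then $\psi(x)/(cH^{1/\alpha})\to u/(1+u^\alpha)$ uniformly on compact subsets of $(0,\infty)$. The same quantity is always at most $u$, and it is at most $2u^{1-\alpha}$ for $u\ge1$ and large $H$. So its supremum converges to $\max_uu/(1+u^\alpha)=\alpha^{-1}(\alpha-1)^{1-1/\alpha}$.

(d) By symmetry and Chebyshev's inequality, $p(x)\le\sigma^2/x^2$. Therefore
$$\psi(x)\le\frac{\sigma\sqrt{p(x)}}{h+\gamma p(x)}\le\frac{\sigma}{2\sqrt{\gamma h}}.$$
Choose $u$ with $u(1-u)=h/\gamma$, and let $\xi=z(\mathrm{Bernoulli}(u)-u)$ with $z=\sigma\sqrt{\gamma/h}$. This law has variance $\sigma^2$, and $p(x)=h/\gamma$ for $0<x<z$. Letting $x\uparrow z$ gives equality. ∎

**Proof of Corollary 4.4.** (a) Let each sample have error $k\sigma\sqrt H\,(\mathrm{Bernoulli}(h/k)-h/k)$, which has variance at most $k\sigma^2$. For the sample mean, $p(x)\ge(1-\mathrm e^{-h})(1-h)$ when $0<x<\sigma\sqrt H$. Thus $\nu\ge(\frac12-o(1))\sigma\sqrt H$, and Corollary 4.3 applies.

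(b) We use the standard median-of-means estimate. Each block mean has variance at most $m\sigma^2$. The median errs by at least $y$ only if at least half of the blocks do, which has probability at most $(2\sigma\sqrt m/y)^m$. So an action gap $x$ is reversed with probability $p'\le2(4\sigma\sqrt m/x)^m$.

Let $b=4\mathrm e\,\sigma\sqrt m$. For $x\ge b$ we get $xp'\le2b\,\mathrm e^{-m}\le hb$, and hence $(x-b)p'\le hb(1-p')$. This is (4), so Theorem 4.1 applies. ∎

## C. Proof of Theorem 4.2

Fix $\delta\in(0,1/10)$. We prove the theorem with $10\delta$ in place of $\delta$. A *constant* depends only on $\delta$. We take $H$ large in terms of $\delta$, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\mu$.

### C.1. Conventions

Rescale the errors and rewards so that $\nu=1$. Then (5) gives
$$\mathbf P(|D|\ge y)\le4p(y)\le\frac{4h}{y-1}\qquad(y>1).\tag{6}$$

We describe the MDP by costs, which are negated rewards, and use the following terms.

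- The *price* of a state or action at time $t$ is $-h\,v^{\pi_t}(s)$ or $-h\,Q^{\pi_t}(s,a)$. If two action prices differ by $d$, the dearer action is chosen with probability $p(Hd)$.
- A *toll* $z$ is a one-time cost $Hz$. It adds $z$ to the price of an action. Actions are free unless a cost or toll is stated.
- A *port* is a distribution on states. Its price is that of a free action with this transition law.
- The *sink* is an absorbing state with two free actions.

Put $\eta=H^{-1/4}$. We choose $x$ such that, with $\rho=p(x)$,
$$p(x-\eta)\le2\rho,\qquad\frac{x\rho}{\rho+h}\ge1-o(1).\tag{7}$$
To do so, take $x_0$ at which the ratio in (2) is at least $\gamma$. Then $x_0\ge\gamma$ and $p(x_0)\ge\gamma h/x_0$. Let $i\ge0$ be the least integer with $p(x_0-(i+1)\eta)\le2p(x_0-i\eta)$. Since $p\le1$, we have $i\le\log_2(Hx_0/\gamma)$, so $i\eta/x_0=o(1)$. As $p$ is non-increasing, $x=x_0-i\eta$ satisfies (7).

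In particular, $x\ge1/2$, $x\rho\ge h/2$ and $\rho\le p(x-\eta)\le1/2$.

### C.2. The Lure

Let $n$ be a large constant and let $N=\lceil1/\rho\rceil$, so that $1\le N\rho\le3/2$. A lure has $n^2$ layers of $N$ *traps*, followed by $n$ *gates*. Its port is uniform on the first layer.

- At a trap, *stay* is a self-loop of cost $x$. *Forward* leads to a uniformly random trap of the next layer, or from the last layer to gate $1$.
- At gate $i$, *back* leads to the port. *On* leads to gate $i+1$ if $i<n$. At gate $n$, it pays toll $\eta$ and leads to the sink.

Let $Y_t\in[0,x]$ be the price of the port. A lure can be left only for the sink, so different lures evolve independently. Call a lure *armed* if $Y_t=0$. This holds exactly when no trap stays and some gate goes back.

**Lemma C.1.** *There are constants $q_0\in(0,1)$ and $t_0$ such that the following hold, with $q=q_0^{t_0}$.*

*(a) Either $Y_t=0$ or $Y_t\ge\eta/2$.*

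*(b) $\mathbf P(Y_{t+t_0}=0\mid\mathcal F_t)\ge q$. If $Y_t=0$, then $\mathbf P(Y_{t+1}=0\mid\mathcal F_t)\ge q_0$.*

*(c) $\mathbf E[Y_{t+j}\mid\mathcal F_t]\le Y_t+j$ for all $j\ge0$, and $\mathbf E[Y_{t+t_0}\mid\mathcal F_t]\le(1-q)Y_t+t_0$.*

*(d) If $Y_t=0$, then $\mathbf E[Y_{t+1}\mid\mathcal F_t]\ge1-\delta$ and $\mathbf P(\eta/2\le Y_{t+1}\le4\mid\mathcal F_t)\ge1/2$.*

*Proof.* (a) Let $\beta=\gamma^{n^2+n}\ge1/2$. If no trap stays, then $Y_t\in\{0,\beta\eta\}$.

If some trap stays, one pass through the layers is caught with some probability $a\ge1/N$. A pass that is not caught reaches a back action or the toll. Hence
$$Y_t\ge\beta\big(ax+(1-a)\min\{Y_t,\eta\}\big).$$
If $Y_t<\eta$, this gives
$$(n^2+n)h\eta\ge(1-\beta)Y_t\ge\beta(x-\eta)/N\ge h/12,$$
which is false for large $H$. So $Y_t\ge\eta$ whenever a trap stays.

(b) Call update $t$ *favorable* if both of the following happen.

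1. Every trap whose forward action has price at most $\eta$ at time $t$ chooses forward.
2. If some trap stays under $\pi_t$, all gates choose on. Otherwise, gate $n$ chooses back.

Consider a trap with forward price $y\le\eta$. Its stay price is $hx+\gamma y$ if it currently moves forward, and $x$ otherwise. In both cases the difference is at least $h(x-\eta)$. So it chooses stay with probability at most $p(x-\eta)\le\min\{2\rho,1/2\}$.

Now consider the gates. If some trap stays, then $Y_t\ge\eta$, every gate has price at most $Y_t$, and on is weakly cheaper at every gate. If no trap stays, all state prices in the lure are at most $\eta$, and back is weakly cheaper at gate $n$. Using $1-u\ge4^{-u}$ on $[0,1/2]$, an update is therefore favorable with conditional probability at least
$$q_0:=2^{-n}4^{-3n^2}.$$

If no trap stays, a favorable update leaves the lure armed. Otherwise, it turns all gates on. While some trap stays, each further favorable update keeps the gates on and increases the number of final layers with no staying trap. So $t_0=n^2+2$ favorable updates leave the lure armed.

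(c) By (3) and Proposition 3.1, $Y_{s+1}\le Y_s+R_s$ with $R_s\ge0$ and $\mathbf E[R_s\mid\mathcal F_s]\le1$. This gives the first bound. The second follows from (b) and
$$Y_{t+t_0}\le Y_t\,\mathbf 1\{Y_{t+t_0}\ne0\}+\sum_{s=t}^{t+t_0-1}R_s .$$

(d) In an armed lure every trap has price $0$. So the traps choose stay independently with probability $\rho$. Independently of them, each gate chooses on with probability at most $1/2$. Condition on gate choices that are not all on, an event of probability at least $1-2^{-n}$.

Follow the trajectory from the first layer, revealing each trap's choice at its first visit. Number the trap visits $i=0,1,\dots$. Until the trajectory is caught, visit $i$ occurs by time $i(1+1/n)$. For $i<nN$, fewer than $N/n$ passes have been completed, so visit $i$ is to a new trap with conditional probability at least $1-1/n$. It is therefore caught with conditional probability at least $\tilde\rho=(1-1/n)\rho$.

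Put $\tilde\gamma=\gamma^{1+1/n}\ge1-(1+1/n)h$. Comparison with a geometric variable gives
$$\mathbf E[Y_{t+1}\mid\mathcal F_t]\ge(1-2^{-n})\,\gamma x\sum_{i<nN}\tilde\rho\,\big((1-\tilde\rho)\tilde\gamma\big)^i\ge(1-2^{-n})(1-\mathrm e^{1-n})\,\frac{n-1}{n+1}\cdot\frac{\gamma x\rho}{\rho+h}.$$
By (7), this is at least $1-\delta$ when $n$ and then $H$ are large.

Finally, some trap stays with probability at least $1-\mathrm e^{-n^2}\ge3/4$. By (c) and Markov's inequality, $Y_{t+1}>4$ has probability at most $1/4$. With (a), this proves the last claim. ∎

Set $B_0=t_0/q+1$. By (b) and (c), there is a finite time $t_1$ such that every lure satisfies
$$\mathbf P(Y_t=0)\ge q\quad\text{and}\quad\mathbf EY_t\le B_0\qquad(t\ge t_1).\tag{8}$$
If $\pi_0$ is optimal, then $Y_0=0$ and we can take $t_1=0$.

### C.3. The Relay

Choose a constant $L$ with $(1-q/2)^L\le\delta$, and set
$$B=2B_0+5,\qquad\lambda=\frac{\eta}{16B},\qquad\theta=\frac{\lambda\eta}4 .$$
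Call a price *low* if it is at most $\eta/8$, and *high* if it lies in $[\eta/2,B]$.

A relay of depth $\ell\in\{1,L\}$ has $\ell$ layers of $M$ *switches*. Switch $i$ has its own lure, with price $Y^i_t$. The relay is attached to an input port with price $X_t\ge0$. Its output port is uniform on the first layer and has price $V_t$.

- *Exit* pays toll $\theta$ and leads to the port of the switch's lure. Its price is $\theta+Y_t^i$.
- *Forward* leads to a uniformly random switch of the next layer. From the last layer, it leads to the input port with probability $\lambda$, and to the sink otherwise.

Call a switch *unreliable* at update $t$ if its two Critic errors differ by at least $H\theta/4$. By (6), this has probability $O(H^{-3/2})=o(\theta)$. A reliable switch takes the cheaper action whenever the prices differ by at least $\theta/4$.

For a given layer, let $\mathrm{avg}$ denote the average over its switches. Let $I$ be the set of its switches that are reliable at update $t$ and have $Y_t^i=0$. Call the layer *typical* at update $t$ if

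- (T1) $\mathrm{avg}\ Y^i_{t+1}\le B_0+1$;
- (T2) $\mathrm{avg}\ \mathbf 1\{i\text{ unreliable}\}(1+Y^i_{t+1})\le\theta/(4L)$;
- (T3) $|I|/M\ge q/2$ and $\mathrm{avg}\ \mathbf 1\{i\in I\}\big(Y_{t+1}^i-(1-2\delta)\big)\ge0$.

The summands are bounded and independent over $i$, and the errors at a switch are independent of its lure. By (8) and Lemma C.1(d), their expectations satisfy these inequalities with a positive slack that does not depend on $M$, on $\pi_0$ or on $t\ge t_1$. By Hoeffding's inequality, a large enough $M$ makes the probability of an atypical layer as small as we wish, uniformly in $\pi_0$ and $t\ge t_1$.

**Lemma C.2.** *Suppose all layers of a relay of depth $\ell$ are typical at updates $t-\ell,\dots,t$. Suppose $X_{t-\ell},\dots,X_{t-1}$ are low and $X_t\le B$. Then $V_t$ is low. If $X_t$ is high, then also $V_{t+1}\ge\eta/2$ when $\ell=1$, and $V_{t+1}\ge1-4\delta$ when $\ell=L$.*

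*Proof.* Let $f_j(s)$ be the forward price in layer $j$ at time $s$. Thus $f_\ell(s)=\lambda X_s$, and we put $f_0(s)=V_s$. Call layer $j$ *quiet* at time $s$ if all its switches that were reliable at update $s-1$ chose forward. For a quiet layer, (T2) gives
$$\gamma\Big(1-\frac\theta{4L}\Big)f_j(s)\le f_{j-1}(s)\le f_j(s)+\frac\theta{4L}.\tag{9}$$

Suppose $X_s$ is low and the last $r\ge0$ layers are quiet. Then $\lambda X_s\le\theta/2$, so the forward prices in the last $r+1$ layers are at most $3\theta/4$. Exit prices are at least $\theta$, so these $r+1$ layers are quiet at time $s+1$. By induction, all layers are quiet at time $t$. Now (9) gives $f_j(t)\le\lambda B+\theta/4\le\eta/8$ for all $j$. In particular, $V_t$ is low.

If $X_t$ is high, then $\lambda X_t\ge2\theta$, and (9) gives $f_j(t)\ge5\theta/4$ for all $j$. By Lemma C.1(a), every exit price either equals $\theta$ or exceeds $\eta/2$. So a reliable switch exits at update $t$ exactly when its lure is armed.

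Put $w=1-2\delta$. Let $a_j\ge q/2$ and $u_j\le\theta/(4L)$ be the fractions of switches in layer $j$ that lie in $I$ and that are unreliable, respectively. All prices here are nonnegative, so (T3) gives
$$f_{j-1}(t+1)\ge\gamma\big[a_jw+(1-a_j-u_j)f_j(t+1)\big].$$
Hence $d_j=(w-f_j(t+1))_+$ satisfies $d_\ell\le w$ and $d_{j-1}\le(1-q/2)d_j+h+\theta/(4L)$. Therefore
$$V_{t+1}\ge w\big(1-(1-q/2)^\ell\big)-Lh-\theta .$$
Both claims follow for large $H$. ∎

### C.4. The Ladder

Let $K=\lceil H\log(1/\delta)\rceil$ and $z_i=(1-5\delta)H(1-\gamma^i)$, so that $z_i=\gamma z_{i-1}+1-5\delta$. The MDP consists of the sink and the following parts, for $1\le i\le K$.

- One lure, called the *source*. Its port is port $0$, and from now on $Y_t$ denotes its price.
- A relay of depth $1$ with input port $i-1$. Its output is port $i$.
- A relay of depth $L$ with input port $i-1$, called *reader* $i$.
- A state $s_i$ with two actions. *Descend* leads to $s_{i-1}$, where $s_0$ is the sink. *Leave* pays toll $g_i=\gamma z_{i-1}-\delta$ and leads to the output of reader $i$.

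Descending all the way is free, so $v^*(s_i)\ge0$.

Fix $t\ge t_1$ and put $k=\min\{K,t-t_1\}$. Say that the source *fires* at time $\tau$ if
$$Y_{\tau-L}=\dots=Y_{\tau-1}=0\quad\text{and}\quad Y_\tau\in[\eta/2,4].$$
Let $\tau$ be the first firing time with $\tau\ge t-k+L$. By Lemma C.1(b) and (d), each block of $t_0+L$ updates ends in a firing with conditional probability at least $q\,q_0^{L-1}/2$. So there is a constant $W$ with $\mathbf P(\tau\le t-k+W)\ge1-\delta$.

If $k\le W$, then $1-\gamma^{t-t_1}\le Wh\le\delta$, and (10) below is trivial. Assume $k>W$, and consider four events.

1. $\tau\le t-k+W$. This fails with probability at most $\delta$.
2. All $K(L+1)$ layers of switches are typical at updates $t-k,\dots,t-1$. We fix $M$, independently of $t$ and $\pi_0$, so that this fails with probability at most $\delta$.
3. $\lambda^iY_{\tau+i}\le1$ for all $i\ge1$. Since $\tau$ is a stopping time, Lemma C.1(c) bounds the failure probability by $\sum_{i\ge1}\lambda^i(4+i)=o(1)$.
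4. For all $i\le K$, the two errors at $s_i$ in update $\tau+i-1$ differ by less than $H\delta/2$. The errors at these states are independent of the source. By (6), the failure probability is $O(KH^{-2})=o(1)$.

All four hold with probability at least $1-3\delta$. Assume they do, and put $j=t-\tau$. Then $1\le k-W\le j\le k$.

**Step 1: the signal travels one port per update.** We claim that for $0\le i\le j$, port $i$ is low at the $L$ times before $\tau+i$, and high at time $\tau+i$.

For $i=0$, this is the definition of firing. Assume the claim for $i-1$. Lemma C.2 with $\ell=1$, applied at each of the times $\tau+i-L,\dots,\tau+i-1$, shows that port $i$ is low at those times. It also shows that its price at time $\tau+i$ is at least $\eta/2$.

For the upper bound, (T1) shows that the output price of a depth-one relay is at most $\lambda$ times its input price plus $B_0+2$. So at time $\tau+i$, port $i$ has price at most $\lambda^iY_{\tau+i}+2(B_0+2)\le B$. This proves the claim.

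Lemma C.2 with $\ell=L$ now applies to the readers. For $1\le i\le j$, the output of reader $i$ is low at time $\tau+i-1$ and at least $1-4\delta$ at time $\tau+i$.

**Step 2: the losses add up.** We claim that $s_i$ has price at least $z_i$ at time $\tau+i$, for $0\le i\le j$. This is clear for $i=0$.

Assume it for $i-1$. At time $\tau+i-1$, descending from $s_i$ has price at least $\gamma z_{i-1}$, while leaving has price at most $g_i+\eta/8\le\gamma z_{i-1}-\delta/2$. By event 4, the Actor chooses leave. At time $\tau+i$, the price of $s_i$ is then at least $g_i+1-4\delta=z_i$.

**Step 3: the loss at a fixed state.** By Step 2, $\pi_t$ leaves at $s_j$. Let $i\in[j,k]$ be the largest index at which it leaves. Since $g_i\ge z_i-1$ and $k-i\le W$, the price of $s_k$ at time $t$ is at least
$$\gamma^{k-i}g_i\ge(1-5\delta)H(\gamma^W-\gamma^k)-1 .$$
We have $\gamma^k\le\gamma^{t-t_1}+\delta$, and $(W+1)h\le\delta$ for large $H$. So with probability at least $1-3\delta$,
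$$v^*(s_k)-v^{\pi_t}(s_k)\ge(1-\gamma^{t-t_1}-7\delta)H^2 .$$
The state $s_k$ is not random, and the loss is always nonnegative. Therefore
$$G_t\ge(1-\gamma^{t-t_1}-10\delta)H^2\qquad(t\ge t_1).\tag{10}$$
Recall that $\nu=1$. Taking $t_1=0$ for an optimal warm start proves (i), and letting $t\to\infty$ proves (ii). ∎
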